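# Robust Equilibria in Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary equilibrium of a discounted stochastic game is *robust* if every nearby game has a subgame-perfect equilibrium that is close to it after every history. The data of the nearby game may depend on the entire past and on public variables that the model omits. We prove that in almost every finite stochastic game all stationary equilibria are robust, at a linear rate, and we give an exact spectral criterion for a quasi-strict equilibrium to have this property. We also prove that, generically, an equilibrium survives the addition of omitted variables *as a stationary equilibrium* if and only if it is isolated among subgame-perfect equilibria.

**Keywords:** Stochastic games, Markov perfect equilibrium, robustness, genericity.

## 1 Introduction

Stochastic games are a standard model of long-run competition, and the prediction usually drawn from them is a stationary (Markov perfect) equilibrium. The model asserts that a few state variables summarize the past, which is rarely exactly true. For example, the state in a model of an industry may record the firms' capacities, while profits also depend slightly on the prices that consumers remember and on the cost of credit. The actual game is then close to the model, yet every detail of the history may affect it. We call a stationary equilibrium of the model *robust* if every such game has an exact subgame-perfect equilibrium that is close to it after every history.

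Oren and Solan [12] posed this question for a single decision maker, and showed that robustness amounts to uniqueness of the optimal strategy. Their argument rests on strict incentives. With several players, all stationary equilibria may be mixed. One must then restore infinitely many indifference conditions at once, and each correction changes the incentives at earlier histories.

In this paper we prove that, for any number of players and any transition function, all stationary equilibria are robust on an open set of payoffs and discount rates that has full measure. The result follows from an exact criterion. We attach to an equilibrium a set of growth rates, and show that a quasi-strict equilibrium is robust at a linear rate if and only if the reciprocal of the discount factor is not in this set. We then ask when the nearby equilibrium can be taken to be stationary in the enlarged state. Generically this is possible if and only if the original equilibrium is locally unique among all subgame-perfect equilibria. There is an open set of games in which no stationary equilibrium has this property.

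Generic robustness in one-shot games is due to Wu and Jiang [14] and Harsanyi [8]. Maskin and Tirole [10] proved that Markov perfect equilibria are generically robust to history-dependent perturbations when the horizon is finite; our main result is the infinite-horizon counterpart of theirs. For the infinite horizon, Haller and Lagunoff [7] proved that the number of stationary equilibria is generically finite. Doraszelski and Escobar [3] proved that these equilibria are generically regular, and therefore robust to stationary perturbations on the same state space. Example 1 below shows that regularity does not suffice for the perturbations considered here. Bhaskar, Mailath, and Morris [1] observed, in the repeated prisoners' dilemma with private payoff shocks, that preserving a mixed equilibrium may require more memory than it uses. Neyman [11] studies a different notion, the robustness of approximate equilibria to the players' time preferences.

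## 2 The Model and the Main Results

Fix a finite set of players $I$, a finite set of states $S$, and finite sets of actions $A_i(s)$. Set $A(s):=\prod_i A_i(s)$. A game also has a finite set $\Omega$ of public signals, which represent the omitted variables. A *history* is a sequence $h=(s^0,\omega^0,a^0,\dots,s^n,\omega^n)$, whether or not it has positive probability. Its length is $|h|:=n$ and its current state is $s_h:=s^n$. The set of histories is $H^\Omega$.

When $\Omega$ is a singleton we omit the signals, denote the set of histories by $H$, and denote by $H_s$ the set of histories that start at $s$. A *step* from $s$ is a pair $e=(a,s')\in A(s)\times S$, and $he$ is the history $h\in H$ followed by $e$. The supremum norm is denoted by $\|\cdot\|$.

**Definition 1** *A* game *is a quadruple $\widehat\Gamma=(\Omega,\widehat q,\widehat r,\widehat\lambda)$ that specifies, for every $h\in H^\Omega$ and $a\in A(s_h)$,*

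- *a distribution $\widehat q(h,a)\in\Delta(S\times\Omega)$ of the next state and signal;*
- *a payoff vector $\widehat r(h,a)\in\mathbb R^I$, where $\widehat r$ is bounded; and*
- *discount rates $\widehat\lambda(h)\in(0,1)^I$, where $\widehat\lambda$ is bounded away from $0$.*

A strategy profile $\sigma$ assigns to every history a mixed action of each player. Player $i$'s payoff $\gamma_i(h)$ after a history $h$ of length $n$ is the expectation under $\sigma$ of
$$\sum_{m\ge n}\widehat\lambda_i(h^m)\,\widehat r_i(h^m,a^m)\prod_{n\le k<m}(1-\widehat\lambda_i(h^k)),$$
where $h^m$ is the history at stage $m$. By an *equilibrium* we always mean a subgame-perfect equilibrium. Equilibria are characterized by the one-stage deviation principle (see, e.g., Theorem 4.2 in [5]).

**Theorem 1** *The profile $\sigma$ is an equilibrium with payoff function $\gamma$ if and only if $\gamma$ is bounded and, for every $h$, $\sigma(h)$ is a Nash equilibrium with payoff $\gamma(h)$ of the one-shot game*
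$$G_i(h;a):=\widehat\lambda_i(h)\widehat r_i(h,a)+(1-\widehat\lambda_i(h))\sum_{s',\omega}\widehat q(h,a)[s',\omega]\,\gamma_i(h,a,s',\omega).\tag{1}$$

A game or a profile is *stationary* if it depends on the history only through the current state and signal. The modeler's game is a *base game*: a stationary game $\Gamma=(q,r,\lambda)$ without signals, in which $\lambda\in(0,1)$ is a constant common to all players. We write $\beta:=1-\lambda$. By [4], every base game has a stationary equilibrium.

**Definition 2** *The* distance *$d(\Gamma,\widehat\Gamma)$ between a base game and a game is the supremum, over all $h,a,i,s'$, of*
$$|\widehat r_i(h,a)-r_i(s_h,a)|,\qquad|\widehat\lambda_i(h)-\lambda|,\qquad\Big|\sum_\omega\widehat q(h,a)[s',\omega]-q(s_h,a)[s']\Big|.$$

The distance restricts neither the number of signals nor the way they evolve. For a profile $\sigma$ in $\widehat\Gamma$ and a stationary profile $x$ in $\Gamma$, set $\|\sigma-x\|:=\sup_h\|\sigma(h)-x(s_h)\|$.

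**Definition 3** *A stationary equilibrium $x$ of a base game $\Gamma$ is*

- robust *if for every $\varepsilon>0$ there is $\delta>0$ such that every game within distance $\delta$ of $\Gamma$ has an equilibrium $\sigma$ with $\|\sigma-x\|\le\varepsilon$;*
- linearly robust *if there are $K_0,\delta>0$ such that every game $\widehat\Gamma$ within distance $\delta$ of $\Gamma$ has an equilibrium $\sigma$ with $\|\sigma-x\|\le K_0\,d(\Gamma,\widehat\Gamma)$;*
- Markov robust *if for every $\varepsilon>0$ there is $\delta>0$ such that every stationary game within distance $\delta$ of $\Gamma$ has a stationary equilibrium $\sigma$ with $\|\sigma-x\|\le\varepsilon$;*
- isolated *if for some $\varepsilon>0$ it is the only equilibrium $\sigma$ of $\Gamma$ with $\|\sigma-x\|\le\varepsilon$.*

The following example shows that robustness and Markov robustness can fail even in a repeated $2\times2$ game.

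**Example 1** *There are one state and two players, the actions are $a_1,a_2\in\{-1,1\}$, and for some $c>1$,*
$$r_1(a)=a_1a_2+ca_2,\qquad r_2(a)=-a_1a_2+ca_1.$$

The stage game has the best replies of matching pennies. In the unique stationary equilibrium $x$ both players mix uniformly.

Suppose first that $\beta c=1$. Set $z(b):=(1-cb)/2$ for $b=\pm1$. Then $z(b)$ has the sign of $-b$, and
$$\sum_b z(b)=1,\qquad\sum_b|z(b)|=c,\qquad\sum_b z(b)\,r_1(b,a_2)=0.$$
Let $\theta(h):=\prod_{k<|h|}(-a_1^k)$, and add $\delta\theta(h)$ to player 1's stage payoff at $h$, where $\delta>0$. Assume that in some equilibrium player 1 uses both actions after every history. Multiplying his indifference condition for $b$ by $\theta(h)z(b)$ and summing over $b$ gives
$$(\theta\gamma_1)(h)=\lambda\delta+\beta\sum_{b,a_2}|z(b)|\,\sigma_2(h)[a_2]\,(\theta\gamma_1)(h,b,a_2).$$
Hence $\inf\theta\gamma_1\ge\lambda\delta+\inf\theta\gamma_1$, which is impossible. Thus $x$ is not robust.

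Suppose next that $\beta c>1$. Let $\pi_i(h):=\prod_{k<|h|}a_i^k$, and add $t_i\pi_i(h)$ to player $i$'s payoff at stage $n$ only. This is a stationary game, whose signal records the stage and $(\pi_1,\pi_2)$ until stage $n$ and is constant afterwards. A stationary equilibrium plays $x$ from stage $n$ on, so its payoffs at stage $n$ are $\lambda t_i\pi_i$.

If the payoffs at stage $k+1$ are $\lambda t'_i\pi_i$, with $\beta|t'_i|<1$, then the game (1) at stage $k$ has a unique equilibrium. Its expected actions are $\beta t'_2\pi_2$ and $-\beta t'_1\pi_1$, and its payoffs are $-\lambda\beta c\,t'_1\pi_1$ and $\lambda\beta c\,t'_2\pi_2$. Given any $\bar a\in(-1,1)^2$, take $t_1=c\bar a_2(-\beta c)^{-n}$ and $t_2=c\bar a_1(\beta c)^{-n}$. The perturbed game then has a unique stationary equilibrium, and its expected actions at stage $0$ are $\bar a$. Since $n$ is arbitrary, every completely mixed action profile is the opening move of the unique stationary equilibrium of a game arbitrarily close to $\Gamma$. Thus $x$ is not Markov robust.

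Our main result states that the first of these two failures is exceptional.

**Theorem 2** *Fix the players, states, actions, and transition function $q$. There is an open set $\mathcal G$ of pairs $(r,\lambda)$ with the following properties.*

1. *For all but countably many $\lambda$, we have $(r,\lambda)\in\mathcal G$ for almost every $r$. In particular, $\mathcal G$ is dense and has full Lebesgue measure.*
2. *If $(r,\lambda)\in\mathcal G$, then the base game $(q,r,\lambda)$ has finitely many stationary equilibria, and all of them are linearly robust.*

We now state the criterion behind this result. Let $x$ be a stationary equilibrium with payoffs $v(s)\in\mathbb R^I$, and let $C_i(s)$ be the support of $x_i(s)$. Set
$$g_i(s;a):=\lambda r_i(s,a)+\beta\sum_{s'}q(s,a)[s']\,v_i(s').\tag{2}$$
We extend $g_i$ multilinearly to signed weights on actions. In $g_i(s;\cdot,\cdot,x_{-ij})$ the two free arguments belong to players $i$ and $j$, in this order, and the other players follow $x(s)$. By Theorem 1,
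$$g_i(s;b,x_{-i})=v_i(s)\qquad\text{for every } s,\ i,\text{ and } b\in C_i(s).\tag{3}$$
The equilibrium is *quasi-strict* if $g_i(s;b,x_{-i})<v_i(s)$ whenever $b\notin C_i(s)$.

Let $F_s:=\prod_i\mathbb R^{C_i(s)}$, where coordinates outside the supports are read as $0$. Denote the $\ell^1$ norm on $F_s$ by $|\cdot|$. For a function $y$ with $y(h)\in F_{s_h}$, set
$$m_n(y):=\sum_{|h|=n}|y(h)|,\qquad\|y\|_1:=\sum_n m_n(y),\qquad\rho(y):=\limsup_n m_n(y)^{1/n}.$$
We call $\rho(y)$ the *growth rate* of $y$.

**Definition 4** *A* balanced flow *from $s$ assigns to every $h\in H_s$ a vector $\zeta(h)\in F_{s_h}$, so that for every $h$,*

- *for every player $i$ and step $e=(a,s')$,*
$$\sum_b\zeta_i(he)[b]=\zeta_i(h)[a_i]\;x_{-i}(s_h)[a_{-i}]\;q(s_h,a)[s'];$$
- *for every player $j$, the sum $\sum_{i\ne j}g_i(s_h;\zeta_i(h),b,x_{-ij})$ is the same for all $b\in C_j(s_h)$.*

*The* spectrum *$\mathrm{Sp}(x)$ is the set of growth rates of the nonzero balanced flows, from all states.*

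By the first condition, $\zeta_i$ behaves like the distribution of play when player $i$ deviates from $x$, except that it may take negative values. By the second, the effects of each player's choice on the others cancel under these weights.

**Theorem 3** *A quasi-strict stationary equilibrium $x$ of a base game is linearly robust if and only if $1/\beta\notin\mathrm{Sp}(x)$.*

A pure equilibrium has spectrum $\{1\}$, so strict equilibria are linearly robust, in agreement with [12]. In Example 1, balance forces $\zeta_1(h)$ to be a multiple of $z$ and $\zeta_2(h)$ to be a multiple of $z(-\,\cdot)$. Hence $\mathrm{Sp}(x)=\{c\}$, and $x$ is robust exactly when $\beta c\ne1$.

Our last result shows that the link between robustness and uniqueness found in [12] reappears in games, for Markov robustness. A quasi-strict equilibrium of a one-shot game is *regular* if the Jacobian of its indifference conditions, the map $J_s$ below, is invertible.

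**Theorem 4** *The set $\mathcal G$ can be chosen so that, for every $(r,\lambda)\in\mathcal G$ and every stationary equilibrium $x$, the following are equivalent.*

*(a) $x$ is Markov robust.*

*(b) $x$ is isolated.*

*(c) $x(s)$ is a regular equilibrium of $g(s;\cdot)$ for every $s$, and all elements of $\mathrm{Sp}(x)$ are smaller than $1/\beta$.*

*When they hold, there is $\varepsilon>0$ such that every game sufficiently close to $\Gamma$ has exactly one equilibrium within $\varepsilon$ of $x$.*

## 3 The Proofs

### 3.1 The linearized equilibrium conditions

A *configuration* is a pair $(x,g)$, consisting of a stationary profile and a family of one-shot games, that satisfies (3) for some $v$. Definition 4 applies to every configuration, and it does not involve $\lambda$.

Fix a configuration. Let $U_s$ be the space of pairs $\varphi=(\xi,u)\in F_s\times\mathbb R^I$ in which the coordinates of each $\xi_i$ sum to $0$. Here $\xi$ is a change in the mixed actions and $u$ is a change in the payoffs. Note that $\dim U_s=\dim F_s$. Define $J_s:U_s\to F_s$ and, for $e=(a,s')$, $B_{s,e}:U_{s'}\to F_s$ by
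$$(J_s\varphi)_i[b]:=u_i-\sum_{j\ne i}g_i(s;b,\xi_j,x_{-ij}),\qquad(B_{s,e}\varphi)_i[b]:=\mathbf 1_{\{a_i=b\}}\,x_{-i}(s)[a_{-i}]\,q(s,a)[s']\,u_i.$$
The linearization of the indifference conditions on $H$ is the operator
$$(L\varphi)(h):=J_{s_h}\varphi(h)-\beta\sum_eB_{s_h,e}\,\varphi(he).$$
Its transpose is
$$(L^*y)(s)=J_s^*y(s),\qquad(L^*y)(he)=J_{s'}^*y(he)-\beta B_{s_h,e}^*y(h),$$
where $s$ also denotes a history of length $0$. The values of $L^*y$ lie in the spaces $U_s^*$. There $|\cdot|$ denotes the dual of the supremum norm, and $m_n$ and $\|\cdot\|_1$ are defined accordingly.

The following lemma is the main step. It is a version, for a tree and for possibly singular $J_s$, of the principle that the absence of bounded solutions yields an exponential dichotomy [13].

**Lemma 1** *We have $1/\beta\notin\mathrm{Sp}(x)$ if and only if there is $K$ such that*
$$\|y\|_1\le K\|L^*y\|_1\qquad\text{for every finitely supported } y.\tag{4}$$

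**Proof.** The *subtree* of $h$ consists of $h$ and its extensions, and we identify it with $H_{s_h}$. A *copy at $h$* of a function on $H_{s_h}$ is that function placed on the subtree of $h$ and extended by $0$.

Call $y$ on $H_s$ a *multiplier* if $(L^*y)(h)=0$ whenever $|h|\ge1$. The equation $J^*_{s'}\zeta(he)=B^*_{s_h,e}\zeta(h)$, tested on $u$, is the first condition of Definition 4. Tested on $\xi$, it is the second condition at $he$. So if $\zeta$ is a balanced flow, then $\beta^{|h|}\zeta(h)$ is a multiplier. Conversely, if $y$ is a multiplier, then $\beta^{-|h|}y(h)$ is a balanced flow on the subtree of each of the finitely many histories of length $1$. It follows that $1/\beta\in\mathrm{Sp}(x)$ if and only if some multiplier has growth rate $1$.

Suppose that (4) holds. Let $y$ be a multiplier and write $m_n=m_n(y)$. If we keep $y$ on the lengths $k,\dots,n$ and set it to $0$ elsewhere, its image under $L^*$ is supported on the lengths $k$ and $n+1$. Thus, for some $K_1>1$,
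$$m_k+\dots+m_n\le K_1(m_k+m_n).$$
If $\|y\|_1<\infty$, the tails $T_k:=\sum_{n\ge k}m_n$ satisfy $T_k\le K_1m_k$. Hence $T_{k+1}\le(1-1/K_1)T_k$, and $\rho(y)<1$. Otherwise the partial sums $P_n:=\sum_{k\le n}m_k$ satisfy $P_n\le2K_1m_n$ for large $n$. Hence $P_{n-1}\le(1-1/(2K_1))P_n$, so $P_n$ and $m_n$ grow exponentially, and $\rho(y)>1$.

Suppose now that no multiplier has growth rate $1$. Then
$$\text{every multiplier with }\sup_n m_n(y)<\infty\text{ is summable, that is, }\|y\|_1<\infty.\tag{5}$$
We deduce (4) in four steps.

*Step 1: A summable multiplier $y$ on $H_s$ with $J_s^*y(s)=0$ vanishes.*

Assume not. By passing to the subtree of a shortest history at which $y\neq0$, we may assume that $y(s)\ne0$. Every copy of $y$ is annihilated by $L^*$. Choose $N$ with $\sum_{n\ge N}m_n(y)\le|y(s)|/2$. For $k\ge0$ let $h_k$ be the history that starts at $s$ and repeats a fixed step $(a,s)$ exactly $kN$ times. Let $\tilde y$ be the sum of the copies of $y$ at $h_0,h_1,\dots$. Then $\tilde y$ is a multiplier, $m_n(\tilde y)\le\|y\|_1$ for every $n$, and $|\tilde y(h_k)|\ge|y(s)|/2$ for every $k$. This contradicts (5).

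Let $W_s\subseteq F_s$ be the space of initial values $y(s)$ of the summable multipliers on $H_s$. By Step 1, each $w\in W_s$ is the initial value of a unique summable multiplier $Y_w$, which is linear in $w$. Moreover, $J_s^*$ is injective on $W_s$. Since the dimensions are finite, there is a summable sequence $(\kappa_n)$ such that
$$m_n(Y_w)\le\kappa_n|J_s^*w|\qquad\text{for all } s,\ n,\text{ and } w\in W_s.$$
The restriction of $Y_w$ to a subtree is a summable multiplier, so $Y_w(h)\in W_{s_h}$ for every $h$.

*Step 2: The components in $W_s$.*

Decompose an arbitrary function as $y=y'+y''$, with $y'(h)\in W_{s_h}$ and $y''(h)\in W_{s_h}^\perp$. By induction on the length, choose $w_h\in W_{s_h}$ so that $y'$ is the sum over $h$ of the copies of $Y_{w_h}$ at $h$. Then $(L^*y')(h)=J^*_{s_h}w_h$, and therefore
$$m_n(y')\le\sum_{k\le n}\kappa_{n-k}\,m_k(L^*y').$$
Now $L^*y'=L^*y-L^*y''$, and $m_k(L^*y'')$ is at most a constant times $m_k(y'')+m_{k-1}(y'')$, where $m_{-1}:=0$. Hence there is $K_2$ such that
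$$\max_{k\le n}m_k(y)\le K_2\max_{k\le n}\big(m_k(L^*y)+m_k(y'')\big),\tag{6}$$
$$\|y\|_1\le K_2\big(\|L^*y\|_1+\|y''\|_1\big).\tag{7}$$

*Step 3: There is $N$ such that, for every $s$ and every $y$ on $H_s$,*
$$2|y''(s)|\le\max_{1\le n\le N}m_n(y'')+N\sum_{n=1}^Nm_n(L^*y).\tag{8}$$

Otherwise there is a counterexample $y_N$ for every $N$, and along a subsequence the state $s$ is fixed. Subtracting $Y_{y_N'(s)}$ changes neither side of (8). After rescaling we may therefore assume that $y_N(s)\in W_s^\perp$ and $|y_N(s)|=1$. Then $m_n(y_N'')\le2$ and $m_n(L^*y_N)\le2/N$ for $1\le n\le N$.

By (6), $m_n(y_N)$ is bounded uniformly in $N$ and in $n\le N$. A subsequence thus converges pointwise to a multiplier $y$ with $\sup_nm_n(y)<\infty$. By (5), $y(s)\in W_s$. But $y(s)$ is a unit vector in $W_s^\perp$, a contradiction.

*Step 4: The components in $W_s^\perp$.*

Let $y$ be finitely supported, and set $\vartheta:=(2/3)^{1/N}$. Define
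$$Q(h):=\sum_{h'}\vartheta^{|h'|-|h|}\,|(L^*y)(h')|,$$
where $h'$ ranges over the subtree of $h$. We claim that $|y''(h)|\le3NQ(h)$ for every $h$. This is clear for long histories, and we proceed by backward induction. For $1\le n\le N$, the sum of $Q(h')$ over the extensions of $h$ by $n$ steps is at most $\frac32Q(h)$. Applying (8) to the subtree of $h$ gives
$$2|y''(h)|\le3N\cdot\tfrac32Q(h)+N\cdot\tfrac32Q(h)=6NQ(h),$$
as claimed. Summing over $h$ yields $\|y''\|_1\le\frac{3N}{1-\vartheta}\|L^*y\|_1$. Together with (7), this proves (4). ∎

We next add signals. Let $p(h,e)\in\Delta(\Omega)$ be given for every $h\in H^\Omega$ and every step $e$ from $s_h$. Set
$$(L_p\varphi)(h):=J_{s_h}\varphi(h)-\beta\sum_eB_{s_h,e}\sum_\omega p(h,e)[\omega]\,\varphi(h,e,\omega).$$

**Lemma 2** *Suppose that (4) holds. For every $\Omega$, every $p$, and every bounded $f$ with $f(h)\in F_{s_h}$, there is $\varphi$ such that $L_p\varphi=f$ and $\|\varphi\|\le K\|f\|$.*

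**Proof.** Suppose first that there are no signals. By (4), the functional $L^*y\mapsto\langle y,f\rangle$, for finitely supported $y$, is well defined and has norm at most $K\|f\|$ with respect to $\|\cdot\|_1$. By the Hahn–Banach theorem it is represented by some $\varphi$ with $\|\varphi\|\le K\|f\|$. Then $L\varphi=f$.

With signals, we may assume that $f$ is finitely supported and $p$ is positive. The general case follows by taking pointwise limits, because each equation involves finitely many coordinates.

Attach a random signal to every $h\in H$, and let $\widehat h\in H^\Omega$ be $h$ together with the signals attached along it. At length $0$ the signal is uniform, and the signal of $he$ is drawn according to $p(\widehat h,e)$. The random function $h\mapsto f(\widehat h)$ has finitely many realizations. For each of them choose $\psi$ with $(L\psi)(h)=f(\widehat h)$ and $\|\psi\|\le K\|f\|$. For $k\in H^\Omega$ whose states and actions form $h$, set $\varphi(k):=\mathbf E[\psi(h)\mid\widehat h=k]$. Then
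$$\mathbf E[\psi(he)\mid\widehat h=k]=\sum_\omega p(k,e)[\omega]\,\varphi(k,e,\omega).$$
Taking the conditional expectation of the equation at $h$ gives $(L_p\varphi)(k)=f(k)$. ∎

### 3.2 The criterion for robustness

Let $x$ be a quasi-strict stationary equilibrium of $\Gamma$, and let $\widehat\Gamma$ be a game. For $e=(a,s')$, let $p(h,e)$ be the conditional distribution of the signal under $\widehat q(h,a)$ given $s'$, chosen arbitrarily if $s'$ has probability $0$. For a bounded $\varphi=(\xi,u)$ with $\varphi(h)\in U_{s_h}$, let $G^u$ be the game (1) with $\gamma(h)=v(s_h)+u(h)$. Set
$$\Psi(\varphi)(h)_i[b]:=v_i(s_h)+u_i(h)-G_i^u\big(h;b,(x(s_h)+\xi(h))_{-i}\big),\qquad b\in C_i(s_h),$$
and $R:=\Psi-L_p$. When $\widehat\Gamma=\Gamma$ we write $\Psi_0$ for $\Psi$.

**Lemma 3** *There are $K_3,\eta_0>0$, which depend only on $\Gamma$ and $x$, such that the following hold whenever $\delta,\eta\le\eta_0$ and $d(\Gamma,\widehat\Gamma)\le\delta$.*

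*(a) $\|R(0)\|\le K_3\delta$, and $R$ is $K_3(\delta+\eta)$-Lipschitz on the ball $\|\varphi\|\le\eta$.*

*(b) If $\Psi(\xi,u)=0$ and $\|(\xi,u)\|\le\eta$, then $x+\xi$ is an equilibrium of $\widehat\Gamma$.*

*(c) If $\sigma$ is an equilibrium of $\widehat\Gamma$ with payoff $\gamma$ and $\|\sigma-x\|\le\eta$, then $\sigma(h)$ has the same supports as $x(s_h)$ for every $h$. Moreover, $\varphi=(\sigma-x,\gamma-v)$ satisfies $\Psi(\varphi)=0$ and $\|\varphi\|\le K_3(\delta+\eta)$.*

**Proof.** The vector $\Psi(\varphi)(h)$ is given by a polynomial that depends only on $s_h$. Its variables are $\varphi(h)$, the averages $\sum_\omega p(h,e)[\omega]u(h,e,\omega)$, and the data that appear in Definition 2. At the data of $\Gamma$ and at $\varphi=0$ it vanishes, by (3), and its derivative in $\varphi$ is $L_p$. Averaging does not increase the supremum norm, so (a) follows.

When $\delta$, $\|\xi\|$, and $\|u\|$ are small, $x+\xi$ is a profile with the same supports as $x$, and $G^u$ is uniformly close to $g$. By quasi-strictness the actions outside the supports remain strictly worse. Theorem 1 now gives (b).

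For (c), set $u:=\gamma-v$, which is bounded. If $\delta\le\lambda/2$, then Theorem 1 gives $\|u\|\le K'(\delta+\eta)+(1-\lambda/2)\|u\|$ for a constant $K'$. This proves the bound on $\varphi$. As before, the actions outside the supports are then strictly worse, so they are not used. The actions in the supports have positive probability, so they are best replies. Hence $\Psi(\varphi)=0$. ∎

**Proof of Theorem 3.** Suppose that $1/\beta\notin\mathrm{Sp}(x)$, so that (4) holds. Set $\delta:=d(\Gamma,\widehat\Gamma)$ and $\eta:=2KK_3\delta$. Assume that $\delta$ is so small that $\delta,\eta\le\eta_0$ and $KK_3(\delta+\eta)\le\frac12$.

We use the iteration of Graves [6]. Let $\varphi_0:=0$. Given $\varphi_k$, use Lemma 2 to choose $\varphi_{k+1}$ with
$$L_p(\varphi_{k+1}-\varphi_k)=-\Psi(\varphi_k),\qquad\|\varphi_{k+1}-\varphi_k\|\le K\|\Psi(\varphi_k)\|.$$
Then $\Psi(\varphi_{k+1})=R(\varphi_{k+1})-R(\varphi_k)$. By Lemma 3(a) and induction, $\|\Psi(\varphi_k)\|\le2^{-k}K_3\delta$ and $\|\varphi_k\|\le(1-2^{-k})\eta$. The sequence therefore converges to a zero of $\Psi$ of norm at most $\eta$. By Lemma 3(b), $x$ is linearly robust.

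Suppose now that $x$ is linearly robust. Let $y$ be finitely supported, and choose $f$ with $\|f\|\le1$ and $\langle y,f\rangle=\|y\|_1$. Perturb $\Gamma$ by adding $\delta f_i(h)[a_i]$ to player $i$'s payoff at $(h,a)$. For this game $\Psi=\Psi_0-\lambda\delta f$. By linear robustness and Lemma 3(c), for small $\delta$ the map $\Psi$ has a zero $\varphi$ with $\|\varphi\|\le K_4\delta$, where $K_4$ does not depend on $y$. Lemma 3(a), applied to $\Gamma$, gives $L\varphi=\lambda\delta f+O(\delta^2)$. Pairing with $y$, we get
$$\lambda\delta\|y\|_1\le K_4\delta\|L^*y\|_1+O(\delta^2).$$
Dividing by $\delta$ and letting $\delta\to0$ gives (4). By Lemma 1, $1/\beta\notin\mathrm{Sp}(x)$. ∎

### 3.3 Generic games

On stationary functions $L$ acts as the square matrix $\mathbf J-\beta\mathbf B$, where
$$(\mathbf J\varphi)(s):=J_s\varphi(s),\qquad(\mathbf B\varphi)(s):=\sum_{e=(a,s')}B_{s,e}\,\varphi(s').$$
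Following [3], a stationary equilibrium is *regular* if it is quasi-strict and this Jacobian is invertible.

**Lemma 4** *If the polynomial $\det(\mathbf J-t\mathbf B)$ is not identically zero, then the spectrum has at most $|I||S|$ elements.*

**Proof.** Call $(\sum_b\zeta_i(h)[b])_{i\in I}$ the *totals* of $\zeta$ at $h$. We show that a balanced flow $\zeta$ from $s$ whose totals at $s$ are zero must vanish. If it does not, then as in Step 1 we may assume that $\zeta(s)\neq0$.

Let $Z_n(s')$ be the sum of $\zeta(h)$ over the histories of length $n$ with current state $s'$. Then $\mathbf J^*Z_0=0$ and $\mathbf J^*Z_{n+1}=\mathbf B^*Z_n$. The nonzero formal power series $Z(t):=\sum_nZ_nt^n$ thus satisfies $(\mathbf J-t\mathbf B)^*Z(t)=0$. Multiplying by the adjugate matrix gives $\det(\mathbf J-t\mathbf B)Z(t)=0$. This is impossible, since $\mathbb R[[t]]$ has no zero divisors.

The balanced flows from $s$ therefore form a space of dimension at most $|I|$. Nonzero flows with distinct growth rates are linearly independent, and the lemma follows. ∎

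**Proof of Theorem 2.** Call the support $C(s)=(C_i(s))_{i\in I}$ *thin* if almost every one-shot game on $A(s)$ has no Nash equilibrium with this support. Let $\mathcal G$ be the set of pairs $(r,\lambda)$ for which every stationary equilibrium $x$ satisfies:

- (G1) $x$ is regular;
- (G2) $1/\beta\notin\mathrm{Sp}(x)$;
- (G3) for every $s$, either $J_s$ is invertible or $C(s)$ is thin.

By Lemma 3(c) and the inverse function theorem, a regular equilibrium has no other stationary equilibrium near it. The set of stationary equilibria is compact, so on $\mathcal G$ it is finite. Together with Theorem 3, this proves property 2.

We next show that $\mathcal G$ is open. Let $(r^k,\lambda^k)\to(r,\lambda)\in\mathcal G$, and let $x^k$ be a stationary equilibrium for $(r^k,\lambda^k)$. Along a subsequence, $x^k$ converges to a stationary equilibrium $x$ for $(r,\lambda)$. By Lemma 3(c) the supports eventually coincide, and the matrices $J_s$ and $\beta B_{s,e}$ converge. Quasi-strictness, invertibility, and inequality (4), with a larger constant, all persist under small changes. Hence $x^k$ eventually satisfies (G1)–(G3) along the subsequence, and $\mathcal G$ is open.

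To prove property 1 we parametrize by the one-shot games $g$, as in [8] and [3]. It suffices to treat each of the finitely many choices of supports separately. Fix one, and let $\mathcal X$ be the set of configurations with these supports.

Choose $a^*(s)\in\prod_iC_i(s)$ for every $s$. Condition (3) determines the entries $g_i(s;b,a^*_{-i}(s))$, for $b\in C_i(s)\setminus\{a_i^*(s)\}$, as analytic functions of $x$ and of the remaining entries. The number of determined entries equals the number of free coordinates of $x$. Thus $\mathcal X$ is analytically parametrized by a connected open subset of $\mathbb R^D$, where $D$ is the dimension of the space of payoff functions. Define $\Pi_\lambda:\mathcal X\to\mathbb R^D$ by solving (2) for $r$:
$$\Pi_\lambda(x,g)_i(s,a):=\frac1\lambda\Big(g_i(s;a)-\beta\sum_{s'}q(s,a)[s']\,v_i(s')\Big).$$
Every stationary equilibrium for $(r,\lambda)$ with the given supports yields a point of $\Pi_\lambda^{-1}(r)$. The map $\Pi_\lambda$ is smooth, so it sends null sets to null sets. We consider the three conditions in turn.

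*(G1).* Quasi-strictness can fail only where one of the analytic functions $g_i(s;b,x_{-i})-v_i(s)$, for $b\notin C_i(s)$, vanishes. None of them is identically zero, so this is a null subset of $\mathcal X$.

Suppose that $(\xi,u)\ne0$ is in the kernel of $\mathbf J-\beta\mathbf B$, and set $\dot g_i(s;a):=\beta\sum_{s'}q(s,a)[s']u_i(s')$. The kernel equation says that $(\xi,\dot g)$ is tangent to $\mathcal X$ and that the derivative of $v$ in this direction is $u$. This tangent vector is nonzero, and the derivative of $\Pi_\lambda$ annihilates it. By Sard's theorem, the corresponding payoffs $r$ form a null set.

*(G3).* The analytic function $\det J_s$ vanishes either on a null subset of $\mathcal X$ or everywhere. In the second case, the computation just made, with $\beta=0$, shows that the projection $(x(s),g(s;\cdot))\mapsto g(s;\cdot)$ is critical everywhere. By Sard's theorem, $C(s)$ is thin.

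*(G2).* Let $\mathcal B_\lambda\subseteq\mathcal X$ be the set of configurations that satisfy the hypothesis of Lemma 4 and whose spectrum contains $1/(1-\lambda)$. The first condition is open, and by Lemma 1 the second is closed, so $\mathcal B_\lambda$ is a Borel set. The spectrum of a configuration does not depend on $\lambda$. By Lemma 4, each configuration therefore belongs to at most $|I||S|$ of the sets $\mathcal B_\lambda$.

Let $\mathbf P$ be a probability measure on $\mathcal X$ that is equivalent to Lebesgue measure. Then $\sum_\lambda\mathbf P(\mathcal B_\lambda)\le|I||S|$ over every finite set of values of $\lambda$. Hence $\mathcal B_\lambda$, and with it $\Pi_\lambda(\mathcal B_\lambda)$, is null for all but countably many $\lambda$. A regular equilibrium that violates (G2) yields a point of $\mathcal B_\lambda$, so property 1 follows. ∎

### 3.4 Markov robustness

**Proof of Theorem 4.** Let $\mathcal G$ be the set defined by (G1)–(G3). We first describe the spectrum when all the $J_s$ are invertible. Let $M_{s,e}$ be the matrix that maps $u\in\mathbb R^I$ to the payoff component of $\beta J_s^{-1}B_{s,e}(0,u)$. For $h\in H$, let $M_h$ be the product of these matrices along $h$, from left to right. On bounded functions $u:H\to\mathbb R^I$ define
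$$(Mu)(h):=\sum_eM_{s_h,e}\,u(he).$$
Up to constant factors, the operator norm of $M^n$ equals $\mu_n:=\sum_{|h|=n}\|M_h\|$.

For every $s$ and $\nu\in\mathbb R^I$ there is exactly one balanced flow $\zeta$ from $s$ with initial totals $\nu$. By the equation $J^*_{s'}\zeta(he)=B^*_{s_h,e}\zeta(h)$, its totals at $h$ are $\beta^{-|h|}M_h^\top\nu$. Up to constant factors, $|\zeta(h)|$ equals the norm of these totals. Hence the spectral radius of $M$ is
$$\varrho:=\lim_n\mu_n^{1/n}=\beta\max\mathrm{Sp}(x).\tag{9}$$

Suppose that (c) holds, so that $\mu_n\to0$. If $\varphi=(\xi,u)$ is bounded and $L_p\varphi=0$, then
$$u(h)=\sum_eM_{s_h,e}\sum_\omega p(h,e)[\omega]\,u(h,e,\omega).$$
Iterating gives $\|u\|\le\mu_n\|u\|$. So $u=0$, and then $\xi=0$. By Lemma 2, $L_p$ is invertible and $\|L_p^{-1}\|\le K$, for every $\Omega$ and $p$.

Two zeros $\varphi,\varphi'$ of $\Psi$ of norm at most $\eta$ thus satisfy $\|\varphi-\varphi'\|\le KK_3(\delta+\eta)\|\varphi-\varphi'\|$. They coincide when $\delta$ and $\eta$ are small. By Lemma 3(c) and Theorem 3, there is $\varepsilon>0$ such that every game sufficiently close to $\Gamma$ has exactly one equilibrium $\sigma$ within $\varepsilon$ of $x$. This proves (b) and the last claim of the theorem.

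Let the nearby game be stationary, and let $h$ end with $(s,\omega)$. On the histories that start at $(s,\omega)$, replace $\sigma$ by its continuation after $h$. The result is again an equilibrium within $\varepsilon$ of $x$, so it equals $\sigma$. Hence $\sigma(h)=\sigma(s,\omega)$, and $\sigma$ is stationary. Since $\|\sigma-x\|\le K_0d(\Gamma,\widehat\Gamma)$, (a) follows.

Suppose now that (c) fails. An *$n$-perturbation* is a game without signals that differs from $\Gamma$ only in the payoffs at histories of length at most $n$. A profile in such a game *returns to $x$* if it agrees with $x$ at all longer histories.

*Claim. There is $\varepsilon>0$ such that, for every $\delta>0$, there are $n$ and an $n$-perturbation within distance $\delta$ of $\Gamma$ in which no equilibrium within $\varepsilon$ of $x$ returns to $x$.*

Assume first that some $J_s$ is singular, and take $n=0$. If an equilibrium $\sigma$ returns to $x$, then $\sigma(s)$ is a Nash equilibrium of $g(s;\cdot)+\lambda(\widehat r(s,\cdot)-r(s,\cdot))$. By (G3) we can choose $\widehat r(s,\cdot)$, arbitrarily close to $r(s,\cdot)$, so that this game has no equilibrium with support $C(s)$. The claim follows from Lemma 3(c).

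Assume next that all the $J_s$ are invertible. By (9) and (G2), $\varrho>1$. By the implicit function theorem, when the values $u(he)$ are small, the equation $\Psi_0(\varphi)(h)=0$ has a unique small solution $\varphi(h)$. Denote its payoff component by $(\Phi u)(h)$. The map $\Phi$ is defined on a ball around $0$, where it satisfies $\|\Phi u-Mu\|\le K_5\|u\|^2$.

We show that $0$ is an unstable fixed point of $\Phi$, by a standard argument (compare Theorem 5.1.5 in [9]). Choose $1<\alpha<\varrho<\alpha'<\alpha^2$, and $K_6$ with $\|M^k\|\le K_6(\alpha')^k$ for all $k$. By the uniform boundedness principle there is $u^0$ for which $\|M^ku^0\|/\alpha^k$ is unbounded. This sequence reaches a new maximum at infinitely many indices $n$. Fix a small $\tau>0$. For such an $n$, rescale $u^0$ so that
$$\|M^nu^0\|=\tau,\qquad\|M^ku^0\|\le\tau\alpha^{k-n}\quad(0\le k\le n).$$
If $k\le n$ and $\|\Phi^ju^0\|\le2\tau\alpha^{j-n}$ for all $j<k$, then
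$$\|\Phi^ku^0-M^ku^0\|\le\sum_{j<k}\|M^{k-1-j}\|\,K_5\|\Phi^ju^0\|^2\le\frac{4K_5K_6}{\alpha^2-\alpha'}\,\tau^2\alpha^{2(k-n)}\le\frac\tau2\,\alpha^{k-n}.$$
The last inequality holds when $\tau$ is small, independently of $n$. By induction the estimate holds for all $k\le n$. Thus $\|\Phi^nu^0\|\ge\tau/2$, while $\|u^0\|\le\tau\alpha^{-n}$.

Choose $h_0$ with $\|(\Phi^nu^0)(h_0)\|>\tau/3$, and let $s:=s_{h_0}$. For $h\in H_s$, let $h_0h$ be $h_0$ followed by the steps of $h$. Define an $n$-perturbation by adding $u^0(h_0h)/\lambda$ to the payoff vector at every $h\in H_s$ of length $n$, whatever the actions. For large $n$ it is within distance $\delta$ of $\Gamma$.

Let $\sigma$ be an equilibrium of this game that is within $\varepsilon$ of $x$ and returns to $x$. By Lemma 3(c), its payoff satisfies $\|\gamma-v\|\le K_3(\delta+\varepsilon)$. For small $\varepsilon$ and $\delta$, the uniqueness of small solutions and backward induction from length $n$ give
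$$\gamma(h)-v(s_h)=(\Phi^{n-|h|}u^0)(h_0h)\qquad(h\in H_s,\ |h|\le n).$$
In particular $K_3(\delta+\varepsilon)>\tau/3$, which is false for small $\varepsilon$ and $\delta$. The claim is proved.

We deduce that (b) fails. Since $x$ is linearly robust, for small $\delta$ the game in the claim has an equilibrium within $K_0\delta\le\varepsilon$ of $x$. This equilibrium does not return to $x$, so it differs from $x$ at some $h$ with $|h|>n$. Its continuation after $h$, completed by $x$ at the other initial states, is an equilibrium of $\Gamma$ that differs from $x$ and is within $K_0\delta$ of it. Since $\delta$ is arbitrary, $x$ is not isolated.

Finally, we deduce that (a) fails. Represent the $n$-perturbation as a stationary game with $\Omega=\{h\in H:|h|\le n\}\cup\{*\}$. The signal records the history until stage $n$, and equals $*$ from then on. A signal that does not match the current state is treated as $*$. The distance from $\Gamma$ is unchanged.

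A stationary equilibrium of this game, restricted to the signal $*$, is one of the finitely many stationary equilibria of $\Gamma$. If it is within a sufficiently small $\varepsilon$ of $x$, this restriction is $x$. It then induces an equilibrium of the $n$-perturbation that is within $\varepsilon$ of $x$ and returns to $x$, contrary to the claim. ∎

Unlike robustness, Markov robustness is not generic. In Example 1 with $\beta c>1$, conditions (G1)–(G3) hold and condition (c) fails. For nearby payoffs the stationary equilibrium remains unique, and its spectrum consists of the $\ell^1$ norms of two vectors close to $z$ and $z(-\,\cdot)$. So there is an open set of games with no Markov robust equilibrium. In games of perfect information, $J_s$ is singular whenever the player who moves at $s$ mixes. In a generic game of this kind, the Markov robust equilibria are therefore exactly the pure stationary equilibria.

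The two notions differ in the corrections they allow. When (c) holds, the effect of a perturbation fades as it propagates to earlier stages. When (c) fails, the effect must in general be offset by small changes in later play, and these depend on events that no longer affect the payoffs. Condition (c) thus plays the role that the determinacy condition of Blanchard and Kahn [2] plays in linear rational expectations models, with growth rates over the tree of histories in place of eigenvalues.

We leave two questions open. The first is whether the countable set of exceptional discount rates in Theorem 2 can be taken to be empty. The second is whether a regular equilibrium can be robust without being linearly robust.

## References

[1] Bhaskar V., Mailath G.J. and Morris S. Purification in the Infinitely-Repeated Prisoners' Dilemma, *Rev. Econ. Dynam.*, 11 (2008), 515–528.

[2] Blanchard O.J. and Kahn C.M. The Solution of Linear Difference Models under Rational Expectations, *Econometrica*, 48 (1980), 1305–1311.

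[3] Doraszelski U. and Escobar J.F. A Theory of Regular Markov Perfect Equilibria in Dynamic Stochastic Games: Genericity, Stability, and Purification, *Theoretical Economics*, 5 (2010), 369–402.

[4] Fink A.M. Equilibrium in a Stochastic $n$-Person Game, *J. Sci. Hiroshima Univ. Ser. A-I*, 28 (1964), 89–93.

[5] Fudenberg D. and Tirole J. *Game Theory*, MIT Press, 1991.

[6] Graves L.M. Some Mapping Theorems, *Duke Math. J.*, 17 (1950), 111–114.

[7] Haller H. and Lagunoff R. Genericity and Markovian Behavior in Stochastic Games, *Econometrica*, 68 (2000), 1231–1248.

[8] Harsanyi J.C. Oddness of the Number of Equilibrium Points: A New Proof, *Int. J. Game Theory*, 2 (1973), 235–250.

[9] Henry D. *Geometric Theory of Semilinear Parabolic Equations*, Lecture Notes in Mathematics 840, Springer-Verlag, 1981.

[10] Maskin E. and Tirole J. Markov Perfect Equilibrium I. Observable Actions, *J. Econ. Theory*, 100 (2001), 191–219.

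[11] Neyman A. Robust Optimization in Stochastic Games, arXiv:2611.01151, 2026.

[12] Oren G. and Solan E. Robust Optimal Strategies in Markov Decision Problems, *Oper. Res. Lett.*, 42 (2014), 109–112.

[13] Sacker R.J. and Sell G.R. Existence of Dichotomies and Invariant Splittings for Linear Differential Systems I, *J. Differential Equations*, 15 (1974), 429–458.

[14] Wu W.-T. and Jiang J.-H. Essential Equilibrium Points of $n$-Person Non-Cooperative Games, *Scientia Sinica*, 11 (1962), 1307–1322.
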